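# A Short Proof that Good Pairs Characterize Bounded VC Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Medrano Martín del Campo showed that a hypothesis class has finite VC dimension exactly when all nonempty finite sets of points and of hypotheses contain a symmetric good pair of linear size. We give a shorter, self-contained proof. We weight the submatrices of the class so that a minimal submatrix reaching a given positive weight is already a symmetric good pair. A one-line recurrence then shows that some submatrix is heavy. For VC dimension at most $d$ and $\epsilon\in(0,1/2)$, the resulting $\epsilon$-good pair covers at least an $\epsilon^d/2^{d+2}$ fraction of the matrix. The converse is a variance computation.

**Keywords and phrases** VC dimension, good pairs, discrepancy, counting lemma

## 1 Introduction

A hypothesis class can be read as a zero-one matrix, with a row for each point and a column for each hypothesis. A symmetric $\epsilon$-good pair is a submatrix in which every row and every column is constant apart from less than an $\epsilon$ fraction of its entries. Linear-sized good *sets* characterize Littlestone classes, by work of Malliaris and Shelah [10] and Malliaris and Moran [9]. Medrano Martín del Campo [11, Theorem 15] proved that linear-sized symmetric good *pairs* characterize VC classes.

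The known proofs find the pair in two stages. They first produce a submatrix that is good on one side only, or only on average. They then trim it with Markov's inequality, at the cost of a larger error parameter.

We instead give one of the two labels weight $\epsilon$ and the other weight $\epsilon-1$. A row or column then has positive weight precisely when the second label has frequency below $\epsilon$ in it. All other rows and columns can be deleted at no cost in weight. So the task reduces to bounding one number from below, the largest weight of a submatrix, and a single omitted pattern is enough to do that.

### Prior and Related Work

There are three proofs in [11] that VC classes have large good pairs. Two rest on substantial results: Haussler's Packing Lemma [6] and the regularity lemma for bounded VC dimension (see [4]). The elementary one [11, Section 5] is the simplest earlier proof we know. It grows a binary tree of balanced partitions until no point splits every leaf, extracts a one-sided pair, and symmetrizes it. Its first stage is a bipartite relative of the greedy embedding lemma of Erdős and Hajnal [2] (see [5, Lemma 2.1]). The converse in [11] uses the entropy estimate for binomial tails.

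Our steps adapt known ideas from other settings.

- Lemma 5 is a bipartite form of the observation that large positive discrepancy yields a large subgraph of high minimum degree. See Falgas-Ravry, Markström and Verstraëte [3, Theorem 2 and Lemma 9], and the related argument of Kang, Pach, Patel and Regts [7].
- Lemma 6 imposes one constraint at a time and freezes the other variables, as in the usual proof of the counting lemma (see Lovász and Szegedy [8]).
- Lemma 7 is the computation behind Lindsey's lemma (see [1]).

Our contribution is to connect the first two ideas by running a one-sided count on the tuples that omit a fixed pattern. No proof below relies on a cited result.

## 2 Paper Overview

Section 3 contains the definitions, and Section 4 states the characterization as Theorem 4. The entire proof is in Section 5. Section 6 compares the argument and its constants with those of [11], and is not needed for the theorem. Section 7 has two closing remarks.

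## 3 Background

Throughout, $\mathcal H\subseteq\{0,1\}^X$ is a nonempty class. Elements of $X$ are *points*, and elements of $\mathcal H$ are *hypotheses*.

▶ **Definition 1** (VC dimension). *A finite set $S\subseteq X$ is* shattered *if every function $S\to\{0,1\}$ is the restriction of a hypothesis. The supremum of the sizes of shattered sets is $\mathrm{VC}(\mathcal H)$.*

A tuple $(x_1,\dots,x_n)\in X^n$ *omits* a pattern $\sigma\in\{0,1\}^n$ if no hypothesis $h$ satisfies $h(x_i)=\sigma_i$ for all $i$. If $n>\mathrm{VC}(\mathcal H)$, then every $n$-tuple omits some pattern. This includes tuples with a repeated point, which omit any pattern giving that point two labels.

▶ **Definition 2** (Good pairs [11]). *Let $\epsilon\in(0,1/2)$. Nonempty finite sets $A'\subseteq X$ and $B'\subseteq\mathcal H$ form a* symmetric $\epsilon$-good pair *if, in each row and each column of the matrix $(h(x))_{x\in A',\,h\in B'}$, one of the two labels has relative frequency less than $\epsilon$.*

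▶ **Definition 3** (Good sampling [11]). *Let $c_1,c_2>0$. The class has* $(c_1,c_2,\epsilon)$-good sampling *if all nonempty finite $A\subseteq X$ and $B\subseteq\mathcal H$ contain a symmetric $\epsilon$-good pair $A'\subseteq A$, $B'\subseteq B$ with $|A'|\ge c_1|A|$ and $|B'|\ge c_2|B|$.*

## 4 Contributions of this work

We reprove [11, Theorem 15], with explicit bounds in both directions.

▶ **Theorem 4.** *For a class $\mathcal H\subseteq\{0,1\}^X$, these conditions are equivalent:*

**(a)** *$\mathrm{VC}(\mathcal H)$ is finite;*

**(b)** *for each $\epsilon\in(0,1/2)$, the class has $(c_1,c_2,\epsilon)$-good sampling for some $c_1,c_2>0$;*

**(c)** *for at least one $\epsilon\in(0,1/2)$, the class has $(c_1,c_2,\epsilon)$-good sampling for some $c_1,c_2>0$.*

*More precisely, let $\epsilon\in(0,1/2)$. If $\mathrm{VC}(\mathcal H)\le d$, then all nonempty finite $A\subseteq X$ and $B\subseteq\mathcal H$ contain a symmetric $\epsilon$-good pair with*

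$$|A'||B'|\ \ge\ \frac{\epsilon^d}{2^{d+2}}\,|A||B|. \tag{1}$$

*Conversely, $(c_1,c_2,\epsilon)$-good sampling implies*

$$\mathrm{VC}(\mathcal H)\ \le\ \frac{1}{c_1c_2(1-2\epsilon)^2}. \tag{2}$$

## 5 Proof of Theorem 4

Fix $\epsilon\in(0,1/2)$ and nonempty finite sets $A\subseteq X$ and $B\subseteq\mathcal H$. For a label $t\in\{0,1\}$ and subsets $U\subseteq A$, $V\subseteq B$, define the *weight*

$$w_t(U,V):=\frac1{|A||B|}\sum_{x\in U}\sum_{h\in V}\bigl(\epsilon-\mathbb 1[h(x)=t]\bigr).$$

▶ **Lemma 5.** *If $w_t(U,V)=w>0$, then there is a symmetric $\epsilon$-good pair $A'\subseteq U$, $B'\subseteq V$ with $|A'||B'|\ge (w/\epsilon)|A||B|$.*

**Proof.** Take a pair $A'\subseteq U$, $B'\subseteq V$ that is minimal under inclusion subject to $w_t(A',B')\ge w$. Each summand is at most $\epsilon$, which gives the size bound. Every row and every column of $A'\times B'$ has positive sum, since otherwise we could delete it. This says that $t$ has relative frequency less than $\epsilon$ in every row and every column. ◀

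▶ **Lemma 6.** *Let $W$ be the maximum of $w_t(U,V)$ over all $t,U,V$. If $\mathrm{VC}(\mathcal H)\le d$, then $W\ge\epsilon^{d+1}/2^{d+2}$.*

**Proof.** Put $n=d+1$. Every tuple in $A^n$ omits a pattern. So for some pattern $\sigma$, the set $T\subseteq A^n$ of tuples omitting $\sigma$ has density at least $2^{-n}$. Choose $x_1,\dots,x_n\in A$ and $h\in B$ uniformly and independently. For $0\le k\le n$, let $p_k$ be the probability of the event

$$E_k:\qquad (x_1,\dots,x_n)\in T\quad\text{and}\quad h(x_i)=\sigma_i\ \text{ for all } i\le k.$$

Then $p_0\ge2^{-n}$ and $p_n=0$.

Let $1\le k\le n$. Once the $x_i$ with $i\ne k$ are fixed, the first condition of $E_{k-1}$ involves only $x_k$ and the second involves only $h$. Thus $E_{k-1}$ becomes an event of the form $(x_k,h)\in U\times V$. Averaging over the fixed points, we get

$$\epsilon p_{k-1}-p_k=\mathbb E\Bigl[\mathbb 1_{E_{k-1}}\bigl(\epsilon-\mathbb 1[h(x_k)=\sigma_k]\bigr)\Bigr]=\mathbb E\bigl[w_{\sigma_k}(U,V)\bigr]\le W.$$

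The empty submatrix shows that $W\ge0$. Iterating $p_k\ge\epsilon p_{k-1}-W$ therefore gives

$$0=p_n\ \ge\ \epsilon^np_0-(1+\epsilon+\dots+\epsilon^{n-1})W\ \ge\ (\epsilon/2)^n-2W. \qquad ◀$$

▶ **Lemma 7.** *Suppose that $B$ contains exactly one hypothesis for each labeling of $A$. Then every symmetric $\epsilon$-good pair $A'\subseteq A$, $B'\subseteq B$ satisfies $(1-2\epsilon)^2|A'||B'|\le|B|$.*

**Proof.** For uniform $h\in B$, the sum $S(h)=\sum_{x\in A'}(2h(x)-1)$ consists of independent uniform signs, so $\mathbb E\,S(h)^2=|A'|$. Each $h\in B'$ has $|S(h)|>(1-2\epsilon)|A'|$. Hence

$$|B'|(1-2\epsilon)^2|A'|^2\le\sum_{h\in B}S(h)^2=|A'||B|. \qquad ◀$$

**Proof of Theorem 4.** Lemmas 5 and 6 give (1). Since $|A'|\le|A|$ and $|B'|\le|B|$, this yields (a) ⇒ (b) with $c_1=c_2=\epsilon^d/2^{d+2}$. The implication (b) ⇒ (c) is immediate.

Assume (c). Given a nonempty shattered set $A$, choose $B$ as in Lemma 7. Good sampling and that lemma give $(1-2\epsilon)^2c_1c_2|A|\le1$. This proves (2), and hence (a). ◀

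## 6 Comparison with the proof via mistake trees

### 6.1 The arguments

The table sets Section 5 beside the elementary proof in [11].

| Task | In [11, Section 5] | Here |
|---|---|---|
| Using finite VC dimension | Choose points adaptively to build a balanced tree, and control the sizes of up to $2^d$ cells (Lemma 17) | Fix one pattern and iterate $p_k\ge\epsilon p_{k-1}-W$ |
| Making both sides good | Find a one-sided $(\epsilon/2)$-good pair, sort one side by majority label, and trim the other by Markov's inequality (Lemma 18, Corollary 19) | Take a minimal submatrix |
| The converse | Estimate binomial tails by entropy (Lemmas 20 and 21) | Compute a variance |

In particular, our proof has no intermediate notion of goodness, and it uses the same $\epsilon$ throughout.

### 6.2 The bounds

Corollary 19 of [11] retains a fraction $2^{-(d+1)}$ of the points and a fraction $\epsilon^d/2^{d+1}$ of the hypotheses. Bound (1) improves the product of these fractions by a factor $2^d$. On its own, however, it gives less for each side separately, and its fraction of points depends on $\epsilon$.

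The characterization does not ask for particular constants. If the separate bounds are wanted, they follow by applying Lemma 5 to the cells of a tree like the one in [11], with a factor $2$ to spare.

▶ **Proposition 8.** *If $\mathrm{VC}(\mathcal H)\le d$ and $\epsilon\in(0,1/2)$, then the class has $\bigl(2^{-(d+1)},(\epsilon/2)^d,\epsilon\bigr)$-good sampling.*

**Proof.** Fix $A,B$, put $c=2^{-(d+1)}$, and choose $x_1,\dots,x_d\in A$ uniformly and independently. For a binary word $\sigma$ of length $k\le d$, let

$$B_\sigma=\{h\in B: h(x_i)=\sigma_i\text{ for all } i\le k\},\qquad g_\sigma=\min\Bigl\{1,\frac{|B_\sigma|}{\epsilon^k|B|}\Bigr\}.$$

Consider the $2^{d+1}-2$ *drops* $\max\{0,g_\sigma-g_{\sigma t}\}$, where $\sigma$ has length less than $d$ and $t\in\{0,1\}$.

Suppose that every drop has mean at most $c$. Fix $x_1,\dots,x_d$ for which the drops sum to at most $1-2c$. Since $g_\varnothing=1$, every $\sigma$ of length $d$ has $g_\sigma\ge2c$, and so $|B_\sigma|\ge(\epsilon/2)^d|B|$. For each $y\in A$, the tuple $(x_1,\dots,x_d,y)$ omits some pattern $\sigma t$. At least $c|A|$ points $y$ share the same pattern. These points and $B_\sigma$ form a constant submatrix of the required size.

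Otherwise some drop, indexed by $t$ and a word $\sigma$ of length $k<d$, has mean above $c$. Fix $x_1,\dots,x_k$ so that its mean over $x_{k+1}$ is still above $c$. Then $g_\sigma>0$. Let $U$ be the set of values of $x_{k+1}$ for which the drop is positive. For these values $g_{\sigma t}<1$, so $g_{\sigma t}\ge g_\sigma|B_{\sigma t}|/(\epsilon|B_\sigma|)$. Summing the drop over $U$ gives

$$c|A|<\frac{g_\sigma}{\epsilon|B_\sigma|}\sum_{x_{k+1}\in U}\bigl(\epsilon|B_\sigma|-|B_{\sigma t}|\bigr)=\frac{g_\sigma|A||B|}{\epsilon|B_\sigma|}\,w_t(U,B_\sigma).$$

Lemma 5 now gives a symmetric $\epsilon$-good pair $A'\subseteq A$, $B'\subseteq B_\sigma$ with

$$|A'||B'|\ \ge\ c|A||B_\sigma|/g_\sigma\ =\ c|A|\max\{|B_\sigma|,\epsilon^k|B|\}.$$

Hence $|A'|\ge c|A|$ and $|B'|\ge c\epsilon^{d-1}|B|\ge(\epsilon/2)^d|B|$. ◀

The proof through Haussler's lemma in [11] offers a different tradeoff, with a fraction of points independent of $d$ as well. We do not recover that tradeoff.

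The remark after Theorem 15 in [11] prints $\epsilon$ where Corollary 19 has $\epsilon^d$. The following standard example shows that the power is needed: the exponent $d$ in (1) cannot be lowered below $d-1$.

▶ **Example 9.** Let $d\ge2$. Let $X$ be the $N$ points of the $d$-dimensional projective space over $\mathbb F_q$, and let $\mathcal H$ be its $N$ hyperplanes. A shattered set is linearly independent and lies in a hyperplane, so $\mathrm{VC}(\mathcal H)\le d$.

A uniform hyperplane $h$ contains each point with probability $p=(q^d-1)/(q^{d+1}-1)\in[1/(q+1),1/q)$. These events are pairwise negatively correlated, so $|h\cap A'|$ has variance at most $p|A'|$ for any $A'\subseteq X$. Take $\epsilon=p/2$. In a symmetric $\epsilon$-good pair $(A',B')$, each $h\in B'$ has $|h\cap A'|$ further than $p|A'|/2$ from the mean. Chebyshev's inequality gives

$$\frac{|A'||B'|}{N^2}\le\frac4{pN}\le4q^{1-d}\le4(3\epsilon)^{d-1},$$

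and $\epsilon\to0$ as $q\to\infty$.

## 7 Concluding remarks

1. The VC dimension enters Lemma 6 only through the lower bound on $p_0$. If just a fraction $\tau>0$ of the tuples in $A^{d+1}$ omit a pattern, the same proof gives (1) with its right side multiplied by $\tau$.
2. For fixed $d\ge2$, Theorem 4 and Example 9 place the best exponent of $\epsilon$ in (1) between $d-1$ and $d$. Can an argument as short as that of Section 5 reach $d-1$?
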